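# Minimax Instantaneous Regret in Recovering Bandits: An Iterated Logarithm for Two Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In recovering bandits, the mean reward of an arm is an unknown function of the time since its last play, and this time takes $n$ possible values. We study the instantaneous regret, which judges each play at the state the learner itself has created. We assume unit Gaussian noise, a known horizon $T\ge Kn$ and sufficiently large $n$. For $K=2$ arms with arbitrary $[0,1]$-valued recovery functions, we prove that the minimax regret is $\Theta(\sqrt{T\log\log n})$. This rate does not extend to eight arms. For $K\ge8$ and $n$ at least a fixed polynomial in $K$, the minimax regret lies between $\Omega(K\sqrt{T\log n})$ and $O(K\sqrt T\log n)$. The latter lower bound also holds for the Bayesian regret under a suitable Gaussian process prior with known mean.

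## 1. Introduction

In a classical stochastic bandit, the value of an arm does not depend on when it is played. Pike-Burke and Grünewälder (2018) introduced recovering bandits for problems where it does, such as recommending a product that the customer has only just bought. With $K$ arms, $n=|\mathcal Z|$ possible delays and Gaussian process (GP) recovery functions, they bound the Bayesian instantaneous regret by
$$O\big(\sqrt{KT\gamma_T\log(TKn)}\big),$$
where $\gamma_T$ is the maximal information gain. For rough kernels $\gamma_T$ can be of order $n$ or more. They leave lower bounds as an open problem.

Lower bounds for this regret face an unusual obstacle, because the learner chooses the states in which it is judged. Suppose that one product sells especially well after one unknown delay, and that all other rewards are equal. A learner that never shows this product passes the good delay once and has no regret afterwards. It is therefore not enough to hide a reward. The learner must also be made to keep returning to it.

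We ask how far the dependence on $n$ can be reduced when nothing is assumed about the shape of the recovery functions. For $[0,1]$-valued functions, unit noise, known $T\ge Kn$ and large $n$, we obtain the following minimax bounds, up to absolute constants.

| Arms | Lower bound | Upper bound |
|---|---|---|
| $K=2$ | $\sqrt{T\log\log n}$ | $\sqrt{T\log\log n}$ |
| $3\le K\le7$ | $\sqrt{T\log\log n}$ | $\sqrt T\log n$ |
| $K\ge8$, $n\ge(C_0K)^{20}$ | $K\sqrt{T\log n}$ | $K\sqrt T\log n$ |

The delays fall into about $\log n$ dyadic scales, which turn out to be equally expensive to examine. With two arms, the learner can run a binary search over the scales, even though the functions are not monotone, and no method does better. With eight arms, six of them can be made into a clock that drives the other two through $\Omega(\log n)$ scales.

## 2. Related Work

The closest results are those of Pike-Burke and Grünewälder (2018, 2019). Without a GP assumption, the 2019 version obtains $O^*(\sqrt{KTn})$ by treating each arm and delay as a separate action, where $O^*$ hides logarithms. We know of no earlier minimax lower bound for the instantaneous regret that grows with $n$.

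Other work on delay-dependent rewards compares with whole schedules. Kleinberg and Immorlica (2018) treat concave increasing functions. Simchi-Levi et al. (2021) obtain $O^*(K\sqrt T)$ for monotone functions against an approximation benchmark. Laforgue et al. (2022) obtain $O^*(KT^{3/4})$ against the optimal sequence. Lower bounds for kernel bandits (Scarlett et al., 2017; Ma and Scarlett, 2026) concern a fixed action set. In none of these settings can the learner move the benchmark.

Our two-armed algorithm borrows the idea of backtracking from noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007), and uses sequential tests in the style of Wald (1947). Cheshire et al. (2020) found an iterated logarithm in the simple regret of thresholding bandits with concave means. Here there is no shape constraint, and the search must pay for every delay that it waits through.

## 3. Problem Definition

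We use the dynamics of Pike-Burke and Grünewälder (2018), indexed by the *gap* $X_{j,t}=Z_{j,t}+1\in\{1,\dots,n\}$. Initially $X_{j,1}=j$. If arm $J_t$ is played in round $t$, then
$$X_{j,t+1}=\begin{cases}1&\text{if }j=J_t,\\ X_{j,t}+1&\text{otherwise.}\end{cases}$$
An arm with gap $n$ must be played, and we call such a round *forced*. The gaps are always distinct, so at most one arm is forced.

The learner observes $Y_t=f_{J_t}(X_{J_t,t})+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables. It knows $K$, $n$ and $T$, and may randomize. Throughout, $n>K$ and $T\ge Kn$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. The letters $c$ and $C$ denote positive absolute constants, which may change between uses.

## 4. Defining the Regret

**Instantaneous Regret.** Let $R_T=\sum_{t\le T}r_t$, where $r_t=0$ in a forced round, and otherwise
$$r_t=\max_j f_j(X_{j,t})-f_{J_t}(X_{J_t,t}).\tag{1}$$
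The Bayesian regret is the expectation of $R_T$ when $f$ is drawn from a prior known to the learner.

**Minimax Regret.** We define
$$\mathcal R^*(K,n,T)=\inf_\pi\sup_f\mathbb E[R_T],$$
where $\pi$ ranges over algorithms and each $f_j$ ranges over all functions from $\{1,\dots,n\}$ to $[0,1]$.

## 5. Arbitrary Recovery Functions

### 5.1 Two Arms

**Theorem 1** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $T\ge Kn$,*

*(i) $\mathcal R^*(K,n,T)\le C\sqrt{T\log\log n}$ if $K=2$;*

*(ii) $\mathcal R^*(K,n,T)\ge c\sqrt{T\log\log n}$ if $2\le K\le7$.*

**Proof** See Appendix B for (i) and Appendix C for (ii). ∎

We now describe the algorithm for (i). An *episode on side $j$* starts when arm $j$ has gap 1 and the other arm $j'$ has gap 2. It ends with the next play of $j'$. At step $z$ of the episode, the advantage of switching is
$$g(z)=f_{j'}(z+1)-f_j(1).$$
The switch is forced at step $\bar z=n-1$, so we set $g(\bar z)=0$.

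The two sides are handled separately. On each side, step 1 is an ordinary two-armed bandit, and we give it to MOSS (Audibert and Bubeck, 2009). Whenever MOSS stays on arm $j$, Algorithm 1 supplies a *target* $z\in\{2,\dots,\bar z\}$ at which to switch. In return it receives the sign $\xi\in\{-1,1\}$ of the reward at step $z$ minus the reward at step $z-1$. If $z=\bar z$, it receives an independent fair sign instead.

Let $\eta$ be the power of two with $\sqrt{\log\log n/T}\le\eta<2\sqrt{\log\log n/T}$, and put
$$m=\min\{\lceil\log_2\bar z\rceil,\ \log_2(1/\eta)\}.$$
For $1\le k\le m$, *block* $k$ is $I_k=\{z:2^{k-1}<z\le\min(2^k,\bar z)\}$.

> **Algorithm 1: Search over scales**
>
> Call Search$(0,m)$ repeatedly.
>
> **Sweep$(k,a,\lambda)$**
> 1. Take the points $z\in I_k$ in increasing order. Run episodes with target $z$ until the sum of $\xi+\lambda$ over these episodes is at most $-a$. Then *reject* $z$ and go to the next point.
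> 2. Return *clear* once all points are rejected. If this has not happened after $\lceil a/\eta\rceil$ episodes in total, return *stuck*.
>
> **Search$(l,h)$**
> 1. If $h=l+1$, run Sweep$(h,\ \eta^{-1}2^{-h},\ 4\eta2^h)$ and return.
> 2. Otherwise let $p=\lceil(l+h)/2\rceil$. For $k=l+1,\dots,p$, run Sweep$(k,a_k,0)$, stopping at the first sweep that is stuck. Here
> $$a_k=\eta^{-1}2^{-k}\big(2^{-(k-l)/2}+2^{-(p-k)/2}\big).$$
> 3. If block $k$ was stuck, set $(l',h')=(\min\{l+2,k-1\},\,k)$. If all were clear, set $(l',h')=(p,h)$.
> 4. Call Search$(l',h')$ twice in succession, and return.

Every sweep uses fresh observations. Step 2 examines many scales for the price of a constant number of them, since the weights decay away from both ends. Step 4 provides the backtracking. A wrong rejection is relied on for only a limited number of episodes, after which the test is repeated.

### 5.2 Many Arms

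**Theorem 2** *There is an absolute constant $C_0$ such that the following hold for $K\ge8$, $n\ge(C_0K)^{20}$ and $T\ge Kn$.*

*(i) There are independent GP priors for the arms, with known means in $[0,1]$ and variances at most 1, under which every algorithm has Bayesian regret at least $cK\sqrt{T\log n}$.*

*(ii) $\mathcal R^*(K,n,T)\ge cK\sqrt{T\log n}$.*

*(iii) There are independent mean-zero GP priors, with variances at most 1, under which every algorithm has Bayesian regret at least $c_K\sqrt{T\log n}$. Here $c_K>0$ depends only on $K$.*

*The priors depend on $K,n,T$ and differ between arms.*

**Proof** See Appendix D. ∎

**Theorem 3** *For $K\ge2$, $n>K$ and $T\ge Kn$, there is an algorithm such that, for all real-valued recovery functions,*
$$\mathbb E[R_T]\le CK\sqrt T\,(\log n+\|f\|_\infty).$$

**Proof** See Appendix E. ∎

### 5.3 Dependence on the Kernel

Under mean-zero GP priors with variances at most 1, we have $\mathbb E\|f\|_\infty\le\sqrt{2\log(2Kn)}$. Theorem 3 therefore gives Bayesian regret $O(K\sqrt T\log n)$ for every such kernel, with no information gain term. In the other direction, Theorem 2(iii) shows that for fixed $K\ge8$ and large $n$, no bound valid for all these kernels can be of smaller order than $\sqrt{T\log n}$. For a particular smooth kernel, the bound of Pike-Burke and Grünewälder can be better than Theorem 3.

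## 6. Conclusion

For two arms and bounded recovery functions, the known polynomial dependence of the instantaneous regret on the number of delays can be reduced to $\sqrt{\log\log n}$, and no further. For eight arms, a factor $\sqrt{\log n}$ is necessary. We have not determined the rate for $3\le K\le7$, and our bounds for $K\ge8$ differ by a factor $\sqrt{\log n}$. Lookahead depths $d>1$ are not treated here.

## Appendix A. Preliminaries

Notation introduced in Appendices B–E is local to each of them. We use three published results.

**Lemma 4** (Lattimore and Szepesvári, 2020, Theorem 9.1) *On a two-armed bandit with means in $[0,1]$ and unit Gaussian noise, MOSS with horizon $T$ has expected regret at most $C\sqrt T$.*

**Lemma 5** (Lattimore and Szepesvári, 2020, Lemma 9.3) *Let $\bar\epsilon_s$ be the mean of the first $s$ of a sequence of independent standard Gaussians, and let $w_s=\sqrt{(4/s)\log(T/s)}$. For $y>0$,*
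$$\mathbb P(\exists s\le T:\ \bar\epsilon_s+w_s+y\le0)\le\frac{15}{Ty^2}.$$

**Lemma 6** (Fano's inequality; see Gerchinovitz et al., 2020) *For $m\ge2$, probability measures $P_1,\dots,P_m,Q$ and disjoint events $E_1,\dots,E_m$,*
$$\frac1m\sum_iP_i(E_i)\le\frac{\log2+\max_i\mathrm{KL}(P_i\|Q)}{\log m}.$$

We also need the fact that long gaps use up time.

**Lemma 7** *The gaps at which any one arm is played sum to at most $2T$, and that arm has gap $x$ in at most $2T/x$ rounds. At most $2KT/n$ rounds are forced.*

**Proof** The first sum telescopes to at most $T+K$. Two rounds in which an arm has gap $x$ are at least $x$ apart, so there are at most $T/x+1\le2T/x$ of them. Taking $x=n$ gives the last claim. ∎

## Appendix B. Upper Bound for Two Arms

Fix a side. By Lemma 4, the first steps of its episodes contribute $O(\sqrt T)$ expected regret.

The target and the decision to stay are determined before any reward of the episode is seen. Given the past, the sign from target $z$ therefore has mean
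$$v(z)=2\Phi(g(z)/\sqrt2)-1,$$
where $\Phi$ is the standard normal distribution function. This has the same sign as $g(z)$, and $|g(z)|\le2|v(z)|$ because $|g(z)|\le1$. Hence the regret of the episode after step 1 is at most twice its *cost*,
$$v(z)_-+\sum_{2\le y<z}v(y)_+.$$
We call the first term the *stopping cost* and the second the *waiting cost*.

Consider Algorithm 1 running forever, with its own clock that advances by $z$ during an episode with target $z$. Costs are nonnegative, so it suffices to bound the cost of the calls to Search that begin before this clock reaches $T$.

Call block $k$ *good* if some $z\in I_k$ has $v(z)\ge-3\eta2^k$. Block $m$ is good, because it contains $\bar z$ or else $\eta2^m=1$.

**Lemma 8** *Consider Sweep$(k,a,\lambda)$ with $a\ge1$ and $\lambda\ge0$, and let $B=\lceil a/\eta\rceil$. Conditionally on the past:*

*(i) Its expected stopping cost is at most $a2^k+\lambda B$.*

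*(ii) Once reached, a point $z$ is rejected with probability at most $\exp(-2a(v(z)+\lambda)_+)$.*

*(iii) If $\lambda=0$ and block $k$ is not good, the sweep is stuck with probability at most $\exp(-2a\eta4^k)$.*

**Proof** Let $N_z$ be the number of episodes with target $z$. The running sum at $z$ never falls below $-a-1\ge-2a$. Wald's identity gives $(v(z)+\lambda)\mathbb EN_z\ge-2a$, and hence $v(z)_-\mathbb EN_z\le2a+\lambda\mathbb EN_z$. Summing over at most $2^{k-1}$ points proves (i).

For (ii), suppose that $\mu=v(z)+\lambda>0$, and let $S_i$ be the running sum. By Hoeffding's lemma, $e^{-2\mu S_i}$ is a supermartingale. It reaches $e^{2\mu a}$ with probability at most $e^{-2\mu a}$.

For (iii), a stuck sweep produces $B$ signs whose total is at least $-a2^k\ge-\eta2^kB$. Each sign has conditional mean below $-3\eta2^k$. Pad the sequence with $-1$'s if the sweep ends early. The Azuma–Hoeffding inequality then bounds the probability by $\exp(-(2\eta2^kB)^2/(2B))\le\exp(-2a\eta4^k)$. ∎

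A call with $h=l+1$ is a *leaf*, and other calls are *internal*. Step 3 of the algorithm ensures that
$$h'-l'\le\frac{h-l}2,\qquad l'\ge l,\qquad l'\ge l+2\ \text{ unless }h'=l'+1.\tag{2}$$
In particular, Search$(l,h)$ generates at most $h-l$ leaves, and a chain of nested calls contains at most $\log_2m$ internal calls.

All thresholds are at least 1, since $\eta2^m\le1$. The thresholds of an internal call also satisfy
$$a_{k+1}\le\frac{a_k}{\sqrt2},\qquad\sum_ka_k2^k\le\frac6\eta,\qquad a_k\eta4^k\ge2^{k/2}.\tag{3}$$

**Lemma 9** *All costs can be charged to calls, each cost to the call that incurs it or to an ancestor, so that the expected charge to any call, given the history at its start, is at most $122/\eta$.*

**Proof** Each call pays the stopping costs of its own sweeps. By Lemma 8(i) and (3), their expectation is at most $6/\eta$ for an internal call. For a leaf it is at most $5/\eta$.

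Now consider a waiting term $v(y)_+$ in an episode of a call with lower end $l$. If $y>2^l$, this call has already rejected $y$, and we charge the term to it. If $y\le2^l$, we charge the ancestor that moved the lower end past the block of $y$. That ancestor also rejected $y$.

We next bound how often an internal call is charged for a rejected point $y\in I_k$. By (3), its own sweeps from block $k$ onwards contain at most
$$\sum_{k'\ge k}2a_{k'}/\eta\le7a_k/\eta$$
episodes. Taking $k=l+1$ shows that a call with lower end $l$ runs at most $7\eta^{-2}2^{-l}$ episodes of its own. This last bound also holds for leaves.

Descendants charge the call for $y$ only if $k\le l'$. There are $2^i$ descendants in generation $i\ge1$, and by (2) their lower ends are at least $l'+2(i-2)$. Together they run at most
$$7\eta^{-2}2^{-l'}\sum_{i\ge1}2^i4^{2-i}=112\,\eta^{-2}2^{-l'}$$
episodes. Since $l'=p$ or $l'\le l+2$, we have $a_k\ge a_{l'}\ge\eta^{-1}2^{-l'}/2$. The descendants therefore run at most $224a_k/\eta$ episodes.

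Write $a(y)$ for the threshold that the call uses at $y$, and set $x_y=a(y)v(y)_+$. The total waiting charge is at most
$$\frac{231}\eta\sum_{y\text{ rejected}}x_y.$$
This holds for leaves too. A call rejects $y$ only after rejecting all of its earlier points. So Lemma 8(ii) gives, with sums over the points of this call,
$$\mathbb E\sum_{y\text{ rejected}}x_y\le\sum_yx_y\exp\Big(-2\sum_{y'\le y}x_{y'}\Big)\le\int_0^\infty e^{-2x}\,dx=\frac12.$$
The expected charge is thus at most $(6+231/2)/\eta$. ∎

**Lemma 10** *The expected number of calls that begin before clock time $T$ is at most $16\eta^2T+8+3\log_2m$.*

**Proof** Among these calls, let $N_{\rm int}$ count the internal calls, $N_{\rm good}$ the leaves whose block $h$ is good, and $N_{\rm bad}$ the other leaves. All three are bounded, since each call runs at least one episode.

Remove the last call begun and its ancestors. The remaining calls form full binary trees, in which leaves outnumber internal nodes. Hence
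$$N_{\rm int}\le N_{\rm good}+N_{\rm bad}+\log_2m.\tag{4}$$

Since block $m$ is good, every bad leaf has an ancestor that was stuck in a block that is not good. An ancestor stuck in block $k$ generates at most $2k$ leaves. By Lemma 8(iii) and (3),
$$\mathbb EN_{\rm bad}\le\mathbb EN_{\rm int}\sum_{k\ge1}2k\exp(-2^{1+k/2})\le\tfrac12\mathbb EN_{\rm int}.\tag{5}$$

A good leaf has a point with $v(z)+\lambda\ge\eta2^h$. By Lemma 8(ii), the leaf is stuck with conditional probability at least $1-e^{-2}>1/2$. It then runs $\eta^{-2}2^{-h}$ episodes, each longer than $2^{h-1}$, so it takes time at least $\eta^{-2}/2$. At most $2\eta^2T+1$ such leaves can begin before time $T$. Thus
$$\mathbb EN_{\rm good}\le4\eta^2T+2.$$
By (4) and (5), the expected total is at most $4\mathbb EN_{\rm good}+3\log_2m$. ∎

**Proof of Theorem 1(i)** Whether a call begins before time $T$ is known at its start. Lemmas 9 and 10 therefore bound the expected regret of both sides by
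$$C\Big(\sqrt T+\eta T+\frac{1+\log m}{\eta}\Big).$$
Since $m\le\lceil\log_2n\rceil$, this is $O(\sqrt{T\log\log n})$. ∎

## Appendix C. Lower Bound for Few Arms

Let $2\le K\le7$ and let $n$ be large. Put $m=\lfloor\frac14\log_2n\rfloor$ and $I_k=\{2^{k-1}+1,\dots,2^k\}$ for $1\le k\le m$. Choose a power of two $\eta$ with
$$\frac{\log m}{4000}<\eta^2T\le\frac{\log m}{1000}.$$
For large $n$, we have $\eta2^m\le1/16$.

Draw $\theta_k$ uniformly from $I_k$, independently for each $k$. For $b\in\{0,1\}^m$, let arms $2,\dots,K$ have constant mean $1/2$, and let $f_1=1/2+g$, where
$$g(x)=\begin{cases}-\eta&x=1,\\ \eta2^k&x=\theta_k\text{ and }b_k=1,\\ -\eta2^k&\text{all other }x\in I_k,\\ \eta2^m&x>2^m.\end{cases}$$
We call $\theta_k$ a *peak* if $b_k=1$. Fix an algorithm, and let $P_b$ be the law of its history, averaged over $\theta$. Let $Q=2^{-m}\sum_bP_b$.

Cut time into pieces after each play of arm 1. The length of a complete piece equals the gap at the play that ends it. Let $N_k$ be the number of complete pieces with length in $I_k$, and let $T_k\ge2^{k-1}N_k$ be their total length.

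A learner that has located a peak can collect a great deal of evidence about it. The next lemma shows that its information about $b$ is nevertheless $O(\eta^2T)$. The Hellinger change of measure in the proof is a standard device (see Foster et al., 2021).

**Lemma 11** *For every $b$, $\mathrm{KL}(P_b\|Q)\le192\,\eta^2T$.*

**Proof** For $x\in I_k$, form the likelihood ratio of mean $1/2+\eta2^k$ against mean $1/2-\eta2^k$, using the rewards of arm 1 at gap $x$. Let $\Lambda_k$ be the average of these ratios over $x\in I_k$. Independence of the $\theta_k$ gives
$$\frac{dP_b}{dP_{\mathbf 0}}=\prod_k\Lambda_k^{b_k},\qquad\frac{dP_b}{dQ}=\prod_k\frac{2\Lambda_k^{b_k}}{1+\Lambda_k}.$$

Fix $k$. Let $P^0$ and $P^1$ be the laws obtained from $P_b$ by setting $b_k$ to 0 and to 1, with densities $p^0,p^1$. Write $H^2=\int(\sqrt{p^0}-\sqrt{p^1})^2$. Bounding KL divergence by $\chi^2$ divergence gives
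$$\mathbb E_b\log\frac{2\Lambda_k^{b_k}}{1+\Lambda_k}=\mathrm{KL}\Big(P_b\,\Big\|\,\frac{P^0+P^1}2\Big)\le\int\frac{(p^0-p^1)^2}{2(p^0+p^1)}\le H^2.\tag{6}$$

Let $L=1/(16\eta^22^k)$, which is a positive integer, and let $W=\min(N_k/L,1)$. Stop the history just after the $L$th play of arm 1 with gap in $I_k$, or at time $T$ if there is no such play. Denote the stopped laws by $\bar P^0,\bar P^1$, and their Hellinger distance by $\bar H$.

Given $\theta$, each play at gap $\theta_k$ contributes $2\eta^24^k$ to the KL divergence. Under $P^0$, the history is independent of $\theta_k$. Joint convexity of KL divergence therefore gives
$$\bar H^2\le\mathrm{KL}(\bar P^0\|\bar P^1)\le\frac{2\eta^24^k}{2^{k-1}}\,L\,\mathbb E^0W=\tfrac14\mathbb E^0W.$$

The variable $W\in[0,1]$ is a function of the stopped history. By the triangle inequality in $L^2$,
$$\big|\sqrt{\mathbb E^0W}-\sqrt{\mathbb E^1W}\big|\le\bar H\le\tfrac12\sqrt{\mathbb E^0W}.$$
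So $\mathbb E^0W\le4\mathbb E^1W$ and $\mathbb E^1W\le\frac94\mathbb E^0W$.

On $\{W<1\}$, the stopped and full histories agree. On $\{W=1\}$, we use $(\sqrt{p^0}-\sqrt{p^1})^2\le p^0+p^1$. Hence
$$H^2\le\bar H^2+\mathbb E^0W+\mathbb E^1W\le6\min(\mathbb E^0W,\mathbb E^1W)\le\frac{6\,\mathbb E_bN_k}L\le192\,\eta^2\,\mathbb E_bT_k.$$
Sum (6) over $k$ and use $\sum_kT_k\le T$. ∎

**Proof of Theorem 1(ii)** Draw $\kappa$ uniformly from $\{1,\dots,m\}$, and set $b_k=\mathbb I\{k\ge\kappa\}$. Let $\tilde R$ be the sum of (1) over all rounds, including forced ones. Each term is at most $\eta2^m$, so Lemma 7 gives $\tilde R\le R_T+14\eta Tn^{-3/4}$.

Every complete piece of length $x\ne\theta_\kappa$ contributes at least $\eta x/2$ to $\tilde R$. There are three cases.

- If $x\le2^m$ is not a peak, the final play costs at least $\eta x$.
- If $x=\theta_k$ with $k>\kappa$, waiting through $\theta_{k-1}$ costs $\eta2^{k-1}\ge\eta x/2$.
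- If $x>2^m$, waiting through $\theta_m$ and through $2^m+1,\dots,x-1$ costs $\eta2^m(x-2^m)\ge\eta x/2$.

The third case also covers a final incomplete piece longer than $2^m$. Thus $\tilde R\ge\frac\eta2(T-2^m-T_\kappa)$. For large $n$, the event $T_\kappa\le T/2$ therefore implies $R_T\ge\eta T/5$.

The events $\{T_k>T/2\}$ are disjoint. By Lemmas 6 and 11,
$$\mathbb P(T_\kappa>T/2)\le\frac{\log2+0.192\log m}{\log m}\le\frac12$$
for large $n$. So $\mathbb ER_T\ge\eta T/10\ge c\sqrt{T\log\log n}$, and some fixed $(\kappa,\theta)$ has at least this expected regret. ∎

## Appendix D. Lower Bound for Many Arms

We first build a deterministic instance in which greedy play produces ties at many different gaps. We then break the ties with small Gaussian perturbations.

Take $C_0$ to be a large integer, and set
$$k=\lfloor(K-6)/2\rfloor,\qquad u=\lfloor n^{1/20}\rfloor,\qquad q=20u,\qquad N=\lfloor u^{1/3}\rfloor,\qquad H=\sum_{\nu=1}^N\frac1\nu.$$
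Then $u\ge C_0K$, $T\ge u^{20}$ and $H\ge c\log n$. For $1\le\nu\le N$, define
$$M_\nu=\Big\lfloor\frac u{2H\nu^2}\Big\rfloor\ge\frac u{4H\nu^2},\qquad G_\nu=\{\nu q+6u+1,\dots,\nu q+7u\},$$
and let $G=\bigcup_\nu G_\nu$.

Choose integers $8u-1=e_0<e_1<\cdots$ such that the numbers $e_{s+1}-e_s-1$ consist of exactly $M_\nu$ copies of each $\nu\le N$. Since $\sum_\nu(\nu+1)M_\nu\le u$, the set $\mathcal I=\{e_1,e_2,\dots\}$ lies in $\mathcal J=\{8u,\dots,9u-1\}$.

We use six control arms and $k$ pairs $(\mathsf U_i,\mathsf V_i)$. Each arm has the following *rank* at gap $x$. The rank is 0 in all unlisted cases, and for any leftover arm.

| Arm | Rank |
|---|---|
| $\mathsf A$ | $2k+7$ if $q$ divides $x$ |
| $\mathsf B$ | $2k+7$ if $q+1$ divides $x$ |
| $\mathsf D$ | $2k+6$ if $x=1$ or $x>4u$; $\ 2k+4$ if $x=2$ |
| $\mathsf S$ | $2k+5$ if $x>4u$ and $x\bmod q\notin\{0\}\cup(\mathcal J\setminus\mathcal I)$ |
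| $\mathsf C$ | $2k+3$ if $2q+1$ divides $x$ |
| $\mathsf F$ | $2k+2$ if $x=1$; $\ 1$ otherwise |
| $\mathsf U_i$ | $2i$ if $x\in G$; $\ 2i+1$ if $x>2k$ and $x\notin G$ |
| $\mathsf V_i$ | $2i$ if $x>2k$ |

A round is *clean* if it is unforced and an arm of maximal rank is played. For $x\in G$, an *$(i,x)$-test* is an unforced round in which $\mathsf U_i$ has gap $x$, $\mathsf V_i$ has gap above $2k$, and one of these two arms is played.

**Lemma 12** *Let $L=(2q+2)q(q+1)$. From any state, $L$ consecutive clean rounds contain at least $M_\nu$ $(i,x)$-tests, for every $i\le k$, $\nu\le N$ and $x\in G_\nu$.*

**Proof** Arm $\mathsf F$ always has positive rank, so no arm of rank 0 is played. The rounds in which $\mathsf A$, $\mathsf B$ and $\mathsf C$ have positive rank therefore form residue classes modulo $q$, $q+1$ and $2q+1$ respectively. We call these rounds their *ticks*.

A *cycle* consists of $q(q+1)$ rounds starting at a common tick $t_0$ of $\mathsf A$ and $\mathsf B$. The given rounds contain $2q+1$ consecutive cycles. Fix one, and write the ticks of $\mathsf A$ and $\mathsf B$ as
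$$\alpha_e=t_0+eq,\qquad\beta_e=\alpha_e+e.$$

*Step 1: windows.* For $5u\le e<9u$, these ticks alternate and are at least $5u$ apart. After such a tick $\tau$, arm $\mathsf D$ is played by round $\tau+4u$. It is then played continuously until the next tick of $\mathsf A$ or $\mathsf B$.

Consequently, if $\tau\in\{\alpha_e,\beta_e\}$ with $6u\le e<9u$, then $\mathsf D$ is played in the $u$ rounds before $\tau$ and has gap 2 at $\tau+1$. If $\mathsf S$ has rank 0 in that round, $\mathsf D$ resumes. Otherwise $\mathsf S$ is played, and we say that $\tau$ *opens a window*.

The window consists of rounds $\tau+2,\dots,\tau+4u-1$. During it, $\mathsf A,\mathsf B,\mathsf D,\mathsf S$ all have rank 0, and after it $\mathsf D$ resumes. So in this range $\mathsf S$ is played only directly after ticks of $\mathsf A$ or $\mathsf B$. For $e\ge7u$, its gap in those rounds exceeds $4u$, and only the residue of the gap modulo $q$ matters.

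*Step 2: which ticks open windows.* We first show that $\beta_{e_0}$ opens a window. If $\alpha_{e_0}$ opens one, the gap of $\mathsf S$ at $\beta_{e_0}+1$ is $8u-1$. If not, its residue at $\alpha_{e_0}+1$ lies in $\{0\}\cup\mathcal J$. Its residue at $\beta_{e_0}+1$ then lies in $\{8u-1\}\cup[16u-1,17u-2]$. In both cases $\mathsf S$ has positive rank.

Suppose that $\beta_{e_s}$ opens a window and that $e_{s+1}$ exists. Then $\alpha_{e_s+1}$ opens one, since the relevant gap $q-e_s$ lies in $(11u,q)$. After that, and until $\mathsf S$ is played again, its residue is 0 in each round $\alpha_e+1$ and $e$ in each round $\beta_e+1$. The next window is therefore opened by $\beta_{e_{s+1}}$. By induction, for every $s$, the ticks
$$\tau=\alpha_{e_s+1},\qquad\tau'=\beta_{e_{s+1}}$$
open consecutive windows. Moreover $\tau'-\tau=\nu q+e_{s+1}$, where $\nu=e_{s+1}-e_s-1$.

*Step 3: producing a test.* Fix this $s$ and some $x\in G_\nu$. Put $\rho=\tau'+1-x$, so that $\tau+u<\rho<\tau+3u$. Suppose that $\rho$ is a tick of $\mathsf C$.

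It is the only tick of $\mathsf C$ in the first window. There is also none in rounds $\tau'+2,\dots,\tau'+2k+1$. Indeed, their distances from $\rho$ are below $(N+1)q$ and have residues in $(6u,8u)$ modulo $q$, whereas multiples of $2q+1$ of this size have residues at most $N$.

The first window proceeds as follows. Each of the $2k$ paired arms is played once, and has rank 0 for the next $2k$ rounds. Then $\mathsf F$ is played repeatedly, until $\mathsf C$ interrupts it at $\rho$. Now $\mathsf F$ has rank 1, and the paired arms have gaps between $2k+1$ and $4u$. They are therefore played in the order
$$\mathsf U_k,\mathsf V_k,\dots,\mathsf U_1,\mathsf V_1$$
in rounds $\rho+1,\dots,\rho+2k$. Arm $\mathsf F$ fills the rest of the window.

No paired arm is played again before $\tau'+2$. From that round, the pairs are again played in decreasing order. When the turn of pair $i$ comes, $\mathsf U_i$ has gap $(\tau'+2)-(\rho+1)=x$. That round is an $(i,x)$-test.

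*Step 4: counting.* Since $2q+1$ is coprime to $q(q+1)$, the round $\rho$ is a tick of $\mathsf C$ in exactly one of the $2q+1$ cycles. There are $M_\nu$ choices of $s$ with the given $\nu$, and they give tests in different windows. ∎

**Proof of Theorem 2(i)** Let $\Delta=1/(2K)$. For $x\in G_\nu$, put
$$s_x=\Big\lceil\frac{8T}{H\nu^2uq}\Big\rceil,\qquad\omega_x=\frac1{H\nu u}.$$
Note that $\sum_{x\in G}\omega_x=1$. Define the prior by
$$f_j(x)=\Delta\cdot\mathrm{rank}_j(x)+h_j(x).$$
Here $h_{\mathsf U_i}(x)\sim\mathcal N(0,1/s_x)$ independently for $i\le k$ and $x\in G$, and all other values of $h$ are zero.

Let $\mathcal B=\{\|h\|_\infty>\Delta/8\}$. Since $s_x\ge T^{4/5}$ and $\Delta\ge T^{-1/20}$, a union bound gives
$$\mathbb P(\mathcal B)\le2T\exp(-T^{7/10}/128).\tag{7}$$
We may assume that $\mathbb ER_T\le K\sqrt{TH}$, as otherwise there is nothing to prove.

*Every test occurs often.* Outside $\mathcal B$, an unforced round that is not clean has regret at least $\Delta/2$. By Markov's inequality, the probability of more than $T/(8L)$ such rounds is at most
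$$\mathbb P(\mathcal B)+32K^2L\sqrt{H/T}\le1/8.$$
Here we used $L\le Cu^3$, $K\le u$, $T\ge u^{20}$ and large $C_0$. By Lemma 7, at most $2KT/n\le T/(8L)$ rounds are forced.

Split the horizon into $\lfloor T/L\rfloor$ disjoint intervals of length $L$. On an event $\mathcal A$ of probability at least $7/8$, at least $T/(2L)$ of them are entirely clean. On $\mathcal A$, Lemma 12 shows that for every $i$ and $x\in G_\nu$, the number of $(i,x)$-tests is at least
$$d_x=\frac{TM_\nu}{2L}\ge\frac{cT}{H\nu^2u^2}.$$
In particular,
$$d_x/\sqrt{s_x}\ge c\sqrt{TH}\,\omega_x.\tag{8}$$

*Few gaps are heavily sampled.* Let $O_{i,x}$ be the event that $\mathsf U_i$ is played more than $s_x$ times at gap $x$. Since $xs_x\ge8T\omega_x$, Lemma 7 gives
$$\sum_{x\in G}\omega_x\mathbb P(O_{i,x})\le1/4.\tag{9}$$

*Lightly sampled tests are costly.* Generate in advance a sequence of rewards for each arm and gap. Fix $(i,x)$, and write $h=h_{\mathsf U_i}(x)$. Let $\mathcal G$ be generated by the learner's randomness, the first $s_x$ rewards of $(\mathsf U_i,x)$, and all other reward sequences.

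Given $\mathcal G$, we have $h\sim\mathcal N(\mu,1/(2s_x))$, where $\mu\sim\mathcal N(0,1/(2s_x))$. The event $\mathcal M=\{|\mu|\le2/\sqrt{s_x}\}$ has probability at least $7/8$. On $\mathcal M$, both $\mathbb E[h_+\mid\mathcal G]$ and $\mathbb E[h_-\mid\mathcal G]$ are at least $c/\sqrt{s_x}$.

An $(i,x)$-test has regret at least $h_-$ if $\mathsf U_i$ is played, and at least $h_+$ if $\mathsf V_i$ is played. Consider the tests preceded by at most $s_x$ plays of $(\mathsf U_i,x)$. Their times, and the choices made in them, are $\mathcal G$-measurable. On $\mathcal A\setminus O_{i,x}$ there are at least $d_x$ of them. By (8), the expected regret from $(i,x)$-tests is at least
$$\frac{cd_x}{\sqrt{s_x}}\,\mathbb P\big((\mathcal A\cap\mathcal M)\setminus O_{i,x}\big)\ge c\sqrt{TH}\,\omega_x\Big(\frac34-\mathbb P(O_{i,x})\Big).$$

By (9), each pair contributes at least $c\sqrt{TH}/2$. A round is a test for at most one $(i,x)$, so these contributions add. Since $k\ge K/9$ and $H\ge c\log n$, part (i) follows. ∎

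**Proof of Theorem 2(ii)** Outside $\mathcal B$, the functions take values in $[0,1]$. We have $R_T\le T(1+2\|h\|_\infty)$, so (7) and the Cauchy–Schwarz inequality give $\mathbb E[R_T\mathbb I_{\mathcal B}]\le1$ for large $C_0$. Hence some instance outside $\mathcal B$ has expected regret at least $cK\sqrt{T\log n}$. ∎

**Proof of Theorem 2(iii)** Keep only the perturbations of $\mathsf U_1$. With independent standard Gaussians $\zeta_j$, set
$$f_j(x)=\zeta_j\Delta(\mathrm{rank}_j(x)-2)+h_j(x).$$
These are independent mean-zero GPs with variances at most 1.

With a positive probability depending only on $K$, we have $|\zeta_j-1|\le\Delta/8$ for all $j$. Condition on any such $\zeta$. Outside $\mathcal B$, an unforced round that is not clean still has regret at least $\Delta/2$. In a $(1,x)$-test, the two means are exactly $h_{\mathsf U_1}(x)$ and 0. The proof of (i), applied to pair 1, gives conditional expected regret at least $c\sqrt{TH}$. Regret is nonnegative for all other $\zeta$, so the claim follows. ∎

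## Appendix E. Upper Bound for Any Number of Arms

**Proof of Theorem 3** We use an index of the MOSS type. After $s\ge1$ observations of $(j,x)$ with average $\hat f_{j,x,s}$, its index is $\hat f_{j,x,s}+w_s$, with $w_s$ as in Lemma 5. An unobserved pair has index $+\infty$. In each unforced round, play the arm whose current gap has the largest index.

By Lemma 7, each arm is played at no more than $2\sqrt T$ distinct gaps. First observations therefore cost at most $4K\sqrt T\|f\|_\infty$ in total.

Let
$$D_{j,x}=\max_{s\le T}\big(|\hat f_{j,x,s}-f_j(x)|-w_s\big)_+.$$
Lemma 5 gives $\mathbb P(D_{j,x}>y)\le30/(Ty^2)$, so $\mathbb ED_{j,x}\le11/\sqrt T$. If the pair played in round $t$ already has $s\ge1$ observations, then
$$r_t\le2w_s+2\sum_jD_{j,X_{j,t}}.$$
By Lemma 7, the second term has expected total at most
$$2K\sum_{x\le n}\frac{2T}x\cdot\frac{11}{\sqrt T}\le CK\sqrt T\log n.$$

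For the first term, fix an arm and let $N_x$ be its number of plays at gap $x$. Comparing the sum with an integral and applying the Cauchy–Schwarz inequality gives
$$\sum_{s\le N_x}w_s\le4\sqrt{N_x\log(e^2T/N_x)}\le4\sqrt{(N_x+T/n^2)\log(e^2n^2)}.$$
The last step uses that $y\log(e^2T/y)$ is increasing on $(0,2T]$. Finally, $\sum_xxN_x\le2T$ by Lemma 7, so
$$\sum_{x\le n}\sqrt{N_x+T/n^2}\le\Big(\sum_{x\le n}x(N_x+T/n^2)\Big)^{1/2}\Big(\sum_{x\le n}\frac1x\Big)^{1/2}\le\sqrt{3T(1+\log n)}.$$
Each arm therefore contributes at most $C\sqrt T\log n$. Summing over the arms completes the proof. ∎
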